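# Removing the Time-Discretization Term from Fixed-Point-Corrected Diffusion Sampling with Lipschitz Drift and Score Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider reverse-time diffusion sampling when the forward drift, which may be nonlinear, and the learned score are Lipschitz in space and time. The data need a finite second moment, and the score error is measured in $L^2$. Alagöz bounded the Wasserstein error of a fixed-point-corrected sampler by initialization, score, time-discretization and solver terms. We modify the sampler so that the time-discretization term disappears. For step size $h$, Lipschitz constant $L$ with $hL\le1/2$, and $M$ corrections, the error is at most $C_1\varepsilon_{\rm init}+C_2\varepsilon_{\rm score}+C_4(hL)^M$. Suppose that $L$ and the time horizon are fixed, the second moments are $O(d)$, and the initialization and score errors are bounded. Then numerical error $\varepsilon$ costs $O(d^{1/3}\log^3(2d/\varepsilon))$ evaluations of the drift and score in expectation. If both fields are accessible only through evaluations, order $d^{1/3}$ is necessary already at constant accuracy and a small constant score error.

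**Keywords:** reverse-time diffusion; nonlinear forward drift; fixed point correction; unbiased estimation; Wasserstein distance; query complexity

## 1. Introduction

A diffusion model generates data by reversing a noising process with the help of a learned score [2]. The forward drift is often linear, but it can also be nonlinear and learned, as in Schrödinger bridge models [3]. In that case the forward transition law is not explicit, and evaluations of the drift count toward the cost of sampling.

Alagöz [1] studied general forward drifts. His sampler approximates each implicit Euler step by $M$ fixed point corrections, and his main theorem reads
$$
W_2(\mathcal L(X_0^{h,M}),p_0)\le C_1\varepsilon_{\rm init}+C_2\varepsilon_{\rm score}+C_3h^r+C_4(hL)^M. \tag{1}
$$
The third term is a hypothesis, verified there with $r=1/2$ for Lipschitz coefficients. Further corrections do not reduce it, so (1) certifies numerical error $\varepsilon$ only after order $\varepsilon^{-2}$ steps. Our purpose is to remove this term.

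For general Lipschitz fields, randomized Runge–Kutta methods have order $3/2$ [4]. Applied to the probability-flow ODE, they cost $d^{1/3}\varepsilon^{-2/3}$ evaluations. More is known for linear forward drifts. The same cost is available in total variation [5], and Wasserstein bounds of orders one and two hold under conditions on the data [6,7]. Polylogarithmic dependence on $1/\varepsilon$ was obtained in [8,9], and dimension dependence $\sqrt d$ for general data in [10,11]. With exact Lipschitz scores, the linear case reduces to log-concave sampling [12], where dimension exponents of $1/3$ and below are known [13,14]. These results for linear drifts rely on the explicit Gaussian transition law.

Our contributions, for Lipschitz forward drift and Lipschitz learned score, are as follows:

- We use a correction map with contraction factor $hL$ whose fixed point *in law* is, for the exact score, an exact conditional distribution.
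- We implement the resulting transitions with an error that is exponentially small in $M$ at a fixed step size.
- For $hL\le 1/2$ we prove a bound of the form (1) without the term $C_3h^r$, and a total variation bound without an exponential stability constant. No Lipschitz or one-sided condition is placed on the exact score.
- For fixed $L$ and $T$, second moments $O(d)$ and bounded errors, the expected cost is $O(d^{1/3}\log^3(2d/\varepsilon))$. This is optimal up to logarithms when drift evaluations are counted.

To our knowledge, no earlier bound for nonlinear forward drifts combines the exponent $1/3$ with polylogarithmic dependence on accuracy.

The individual tools are known. Alternating transport and correction comes from [2,15]. Adding noise and then sampling the posterior is the proximal sampler [16]. Our correction is an exact Hamiltonian Monte Carlo step, whose contraction is studied in [17]. We also use the randomized midpoint rule [4,18], the debiasing of Rhee and Glynn [19], and the Poisson acceptance rule of [8], which descends from exact simulation [20]. The lower bound adapts Bakhvalov's argument [21]. What makes the combination work is that the order $3/2$ exceeds one. The debiased solver then has both finite expected cost and sub-Gaussian errors, as the acceptance rule requires.

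## 2. Reverse-Time Diffusion Dynamics

Let
$$
dX_t=f(X_t,t)\,dt+dW_t,\qquad 0\le t\le T,
$$
in $\mathbb R^d$, and let $p_t$ be the law of $X_t$. The setting of [1] includes a Lipschitz scalar coefficient $g(t)$, bounded above and away from zero. The time change $t\mapsto\int_0^tg^2$ removes it and alters the constants below by factors depending only on $g$.

Write $s^*=\nabla\log p_t$, and let $s_\theta$ be the learned score. By the Fokker–Planck equation, $p_t$ is transported backward in time by the velocity $\frac12s^*-f$. Set
$$
v_\theta:=\tfrac12s_\theta-f .
$$
For $t\le t'$, let $\Phi_{t',t}$ be the flow of $\dot x=v_\theta(x,t'-u)$ over $0\le u\le t'-t$.

One *evaluation* returns $f(x,t)$ and $s_\theta(x,t)$. The symbols $C,c$ denote positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. We use three standard facts.

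**(F1)** Suppose that a weakly continuous curve of probability measures solves $\partial_u\rho_u+\operatorname{div}(a\rho_u)=0$ on a bounded interval, with $\iint|a|^2d\rho_u\,du<\infty$. Then some random absolutely continuous path solves $\dot x=a(x,u)$ and has marginals $\rho_u$ [22, Theorem 8.2.1].

**(F2)** If $D_1,\dots,D_k$ are independent centered vectors with $|D_j|\le b$, then $\|\max_j|D_1+\dots+D_j|\|_p\le Cb\sqrt{pk}$ for $p\ge2$. This follows from the Hilbert-space Azuma inequality [23, Theorem 3.5].

**(F3)** Let $\gamma=\mathcal N(a,I)$, let $\log(d\nu/d\gamma)$ be Lipschitz, and put $\mathcal I=\int|\nabla\log(d\nu/d\gamma)|^2d\nu$. Then $W_2(\nu,\gamma)$ and $\mathrm{TV}(\nu,\gamma)$ are at most $\sqrt{\mathcal I}$. This combines the Gaussian log-Sobolev, Talagrand and Pinsker inequalities [24].

## 3. Fixed-Point-Corrected Schemes

Let $L\ge1$ be the constant of Assumption 1 below. Fix integers $N_0\ge1$ and $M\ge0$, and suppose throughout that
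$$
h:=T/N_0,\qquad q:=hL\le\tfrac12 .
$$

### 3.1. The Correction Map

Given $t$, a variance $\tau\le h/2$, and vectors $y,z,G$, solve
$$
x(u)=y+(z-y)\cos u+\sqrt\tau\,G\sin u+\tau\int_0^u\sin(u-r)\,s_\theta(x(r),t)\,dr \tag{2}
$$
on $[0,\pi/2]$. This is the Lipschitz ODE $\ddot x=-(x-y)+\tau s_\theta(x,t)$, so the solution exists and is unique. Define
$$
\Psi_{y,G}(z):=x(\pi/2)=y+\sqrt\tau\,G+\tau\int_0^{\pi/2}\cos r\;s_\theta(x(r),t)\,dr. \tag{3}
$$
For independent standard Gaussian vectors $\mathbf G=(G_0,\dots,G_M)$, put
$$
z_0=y,\qquad z_{m+1}=\Psi_{y,G_m}(z_m),\qquad \Gamma_{t,\tau}(y,\mathbf G):=z_{M+1}.
$$
Thus one predictor is followed by $M$ corrections. In contrast with the Picard map of [1], the score is averaged along an arc and the noise is refreshed at every iteration.

### 3.2. The Ideal Transitions

Divide $[0,T]$ into cells of length $h$. Subdivide $[0,h]$ at the points $2^{-j}h$, $1\le j\le J$, where $J=\lceil2(M+1)\log_2(1/q)\rceil$. This gives $N=N_0+J$ cells, with lengths $h_1,\dots,h_N$ from left to right.

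Draw $t_n$ uniformly from the $n$th cell, and put $t_0=0$ and $t_{N+1}=T$. Set $\tau_n=h_n/2$ for $1\le n\le N$, together with $\tau_0=\tau_1$ and $\tau_{N+1}=0$. Then
$$
\tau_n\le2\tau_{n-1},\quad t_n-t_{n-1}\le\min(2h,6\tau_{n-1}),\quad \tau_0\le hq^{2M+2},\quad \sum_n\sqrt{\tau_n}\le \frac{CT}{\sqrt h}. \tag{4}
$$
For $1\le n\le N+1$, define
$$
F_n(y,\mathbf G):=\Phi_{t_n,t_{n-1}}\big(\Gamma_{t_n,\tau_n}(y,\mathbf G)\big),\qquad P_n(y,\cdot):=\mathcal L\big(F_n(y,\mathbf G)+\sqrt{\tau_{n-1}}\,\xi\big),
$$
where $\xi$ is an independent standard Gaussian vector. For $n=N+1$ the map $\Gamma$ is the identity.

### 3.3. Implementation

For an ODE $\dot x=a(x,u)$ on $[0,b]$, the randomized midpoint rule with $k$ substeps of length $\kappa=b/k$ is
$$
\tilde x_j=x_j+U_j\kappa\,a(x_j,j\kappa),\qquad x_{j+1}=x_j+\kappa\,a(\tilde x_j,(j+U_j)\kappa), \tag{5}
$$
with independent $U_j$ uniform on $[0,1]$. We apply it directly to $\Phi$. For (2), write $x(u)=y+\alpha\cos u+\beta\sin u$ and apply it to the equivalent system
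$$
\dot\alpha=-\tau\sin u\;s_\theta(x,t),\quad \dot\beta=\tau\cos u\;s_\theta(x,t),\quad \alpha(0)=z-y,\quad\beta(0)=\sqrt\tau G. \tag{6}
$$
Here $\Psi_{y,G}(z)=y+\beta(\pi/2)$.

For fixed $(y,\mathbf G)$, let $A_k$ be the approximation of $F_n(y,\mathbf G)$ that uses $k$ substeps in each ODE. It costs at most $2k(M+2)$ evaluations. Draw $\ell\ge0$ with probability $w_\ell=\frac78\,8^{-\ell}$ and, using independent runs, set
$$
V:=A_k+\frac{A_{4^{\ell+1}k}-A_{4^\ell k}}{w_\ell}. \tag{7}
$$
Finally, let $\chi$ be the projection onto $[-1,1]$, and put
$$
\Lambda:=\log\frac{N+1}{q^{M+1}},\qquad \rho:=\frac1{4\sqrt\Lambda},\qquad H:=\sqrt d+|y|+\max_m|G_m| .
$$

**Algorithm 1.** The absolute constant $C_*$ is fixed in Lemma 2.

*Step 1.* Draw the times $t_n$, and draw $Y_{N+1}$ from the reference law $\pi_T$. Carry out Steps 2–4 for $n=N+1,\dots,1$.

*Step 2.* Set $y=Y_n$ and $\tau=\tau_{n-1}$. Draw $\mathbf G$, set $k=\lceil(C_*\Lambda L\sqrt\tau H)^{2/3}\rceil$, and draw a copy $V_0$ of (7).

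*Step 3.* Draw $\xi\sim\mathcal N(0,I)$, a Poisson variable $Q$ of mean $2$, and fresh copies $V_1,\dots,V_Q$ of (7). Let $D_i$ be the projection of $(V_i-V_0)/\sqrt\tau$ onto the centered ball of radius $\rho$. Accept with probability
$$
\prod_{i=1}^Q\frac{1+\chi(\xi\cdot D_i)}2 .
$$
Repeat this step, keeping $\mathbf G$ and $V_0$, until acceptance.

*Step 4.* Set $Y_{n-1}=V_0+\sqrt\tau\,\xi$.

*Step 5.* Return $Y_0$.

## 4. Assumptions and Local Fixed Point Analysis

**Assumption 1 (Lipschitz fields).** There is $L\ge1$ such that each $a\in\{f,s_\theta\}$ satisfies, for all arguments,
$$
|a(x,t)-a(y,t)|\le L|x-y|,\quad |a(0,t)|\le L\sqrt d,\quad |a(x,t)-a(x,t')|\le L^2(\sqrt d+|x|)|t-t'| .
$$

**Assumption 2 (One-sided constants).** The numbers $\mu_s,\mu_f\in[-L,L]$ satisfy
$$
\langle s_\theta(x,t)-s_\theta(y,t),x-y\rangle\le\mu_s|x-y|^2,\qquad -\langle f(x,t)-f(y,t),x-y\rangle\le\mu_f|x-y|^2 .
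$$
We put $\mu=\mu_s+\mu_f$. Under Assumption 1, the choice $\mu_s=\mu_f=L$ is always admissible.

**Assumption 3 (Initialization and score errors).** The laws $p_0$ and $\pi_T$ have finite second moments, and $W_2(\pi_T,p_T)\le\varepsilon_{\rm init}$. For almost every $t$, the law $p_t$ has a weakly differentiable density, and
$$
\varepsilon(t):=\|s_\theta(X_t,t)-s^*(X_t,t)\|_2\qquad\text{satisfies}\qquad\int_0^T\varepsilon(t)^2dt\le\varepsilon_{\rm score}^2<\infty .
$$

These assumptions hold throughout this section, and the times $t_n$ are held fixed. Almost surely, $\varepsilon(t_n)<\infty$ for $1\le n\le N$. Terms carrying the factor $\tau_{N+1}$ are zero. Note that $\tau_nL\le1/4$.

**Theorem 1 (Contraction and stability).** *The map $\Psi_{y,G}$ is $q$-Lipschitz. For every $\mathbf G$, the map $F_n(\cdot,\mathbf G)$ has Lipschitz constant at most*
$$
\lambda_n:=\exp\big(\mu_s\tau_n+(\tfrac12\mu_s+\mu_f)(t_n-t_{n-1})+C_0L^2\tau_n^2\big),
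$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\eta=\tau L$. The kernels in (2) and (3) are nonnegative and have integral at most one. Arcs started at $z$ and $z'$ therefore differ by at most $|z-z'|/(1-\eta)$. By (3), their endpoints differ by at most $\eta|z-z'|/(1-\eta)\le q|z-z'|$.

Next take inputs $y,y'$ with the same $\mathbf G$. Set $\Delta=y-y'$ and $d_m=z_m-z_m'-\Delta$. Let $S$ be the supremum of $|x(u)-x'(u)-\Delta|$ along the arcs started at $z_m$ and $z_m'$. Then
$$
S\le|d_m|+\eta(|\Delta|+S),\qquad |d_{m+1}|\le\eta(|\Delta|+S).
$$
Since $d_0=0$, induction gives $|d_m|\le2\eta|\Delta|$ and $S\le4\eta|\Delta|$. By Assumptions 1 and 2, along each pair of arcs,
$$
\langle\Delta,s_\theta(x,t)-s_\theta(x',t)\rangle\le\mu_s|x-x'|^2+LS|x-x'|\le(\mu_s+C\eta L)|\Delta|^2 .
$$
The kernel in (3) has integral exactly one, so
$$
|\Delta+d_{M+1}|^2\le(1+2\tau\mu_s+C\eta^2)|\Delta|^2 .
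$$
By Gronwall's inequality, $\Phi_{t',t}$ has Lipschitz constant at most $e^{(\mu_s/2+\mu_f)(t'-t)}$. Composing the two estimates proves the claim. ∎

Define the reference laws $r_n:=p_{t_n}*\mathcal N(0,\tau_nI)$, so that $r_{N+1}=p_T$.

**Theorem 2 (Local error).** *If $Y\sim r_n$ is independent of $\mathbf G$, then*
$$
e_n:=W_2\big(\mathcal L(F_n(Y,\mathbf G)),p_{t_{n-1}}\big)\le C\Big(\tau_n\varepsilon(t_n)+\int_{t_{n-1}}^{t_n}\varepsilon(t)\,dt+q^{M+1}\sqrt{d\tau_n}\Big). \tag{8}
$$

*Proof.* We first treat the corrections, which are present for $n\le N$. Write $t=t_n$ and $\tau=\tau_n$. Realize $Y=X+\sqrt\tau\,\xi$ with $X\sim p_t$ independent of $\xi$. For an independent standard Gaussian $G$, the density of $(Y,X,\sqrt\tau G)$ is proportional to
$$
p_t(x)\exp\big(-(|x-y|^2+|w|^2)/(2\tau)\big).
$$
It is a stationary solution of the continuity equation for
$$
\dot y=0,\qquad\dot x=w,\qquad\dot w=-(x-y)+\tau s^*(x,t).
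$$
Indeed, the divergence of the flux equals the density times
$$
w\cdot\Big(s^*-\frac{x-y}\tau\Big)-\frac w\tau\cdot\big(\tau s^*-(x-y)\big)=0 .
$$

The field is square integrable, so (F1) provides a path $x^*$ such that $(Y,x^*(u))$ has the law of $(Y,X)$ for every $u$. This path solves (2) with $z=X$ and with $s^*$ in place of $s_\theta$. Let $x$ solve (2) with the same initial data. Subtraction gives
$$
\sup_u\|x(u)-x^*(u)\|_2\le\tau L\sup_u\|x(u)-x^*(u)\|_2+\tau\varepsilon(t).
$$
The supremum is finite, and hence $\|\Psi_{Y,G}(X)-x^*(\pi/2)\|_2\le2\tau\varepsilon(t)$.

Define $\delta_m^2:=\mathbb E\,W_2^2(\mathcal L(z_m\mid Y),\mathcal L(X\mid Y))$. Couple $z_m$ and $X$ optimally given $Y$, and apply $\Psi_{Y,G_m}$ to both. Theorem 1 and the last estimate give
$$
\delta_{m+1}\le q\delta_m+2\tau\varepsilon(t),\qquad\delta_0=\sqrt{d\tau}.
$$
Consequently,
$$
W_2(\mathcal L(z_{M+1}),p_t)\le q^{M+1}\sqrt{d\tau}+4\tau\varepsilon(t).
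$$

For the transport, apply (F1) to the backward velocity $\frac12s^*-f$. The field $v_\theta$ is $\frac32L$-Lipschitz and $t_n-t_{n-1}\le2h$. Gronwall's inequality therefore gives, for any law $\nu$ with finite second moment,
$$
W_2\big((\Phi_{t_n,t_{n-1}})_\#\nu,p_{t_{n-1}}\big)\le e^{3/2}\Big(W_2(\nu,p_{t_n})+\frac12\int_{t_{n-1}}^{t_n}\varepsilon(t)\,dt\Big).
$$
The two estimates prove (8). ∎

The next two lemmas show that Algorithm 1 reproduces the ideal transitions.

**Lemma 1 (Sub-Gaussian solver error).** *For fixed $(y,\mathbf G)$, all $k\ge1$ and all $p\ge2$,*
$$
\|A_k-F_n(y,\mathbf G)\|_p\le C'\sqrt p\,L\tau_{n-1}H\,k^{-3/2},
$$
*where $C'$ is an absolute constant.*

*Proof.* *A single ODE.* Suppose that the field in (5) is $\lambda$-Lipschitz in space, with $\lambda b\le3/2$. Suppose also that the derivative $\dot x$ of the exact solution is $B$-Lipschitz, and that $x_0=x(0)$. Put $E_j=x_j-x(j\kappa)$ and
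$$
Z_j=\kappa\,\dot x((j+U_j)\kappa)-\int_{j\kappa}^{(j+1)\kappa}\dot x(u)\,du .
$$
The vectors $Z_j$ are independent and centered, with $|Z_j|\le B\kappa^2$. We also have $|\tilde x_j-x((j+U_j)\kappa)|\le(1+\kappa\lambda)|E_j|+B\kappa^2$, so
$$
|E_{j+1}-E_j-Z_j|\le\kappa\lambda\big((1+\kappa\lambda)|E_j|+B\kappa^2\big).
$$
The discrete Gronwall inequality and (F2) yield
$$
\|E_k\|_p\le C\sqrt p\,Bb^2k^{-3/2}. \tag{9}
$$
The difference $\Delta_j$ of two runs with the same $U_j$ satisfies $|\Delta_{j+1}-\Delta_j|\le\kappa\lambda(1+\kappa\lambda)|\Delta_j|$. Thus
$$
|\Delta_k-\Delta_0|\le\big(e^{\lambda b(1+\lambda b)}-1\big)|\Delta_0|. \tag{10}
$$

*The corrections.* For (6) we have $\lambda b=\tau_nL\pi/2\le\pi/8$, so the factor in (10) is less than $3/4$. Changing $z$ leaves $\beta(0)$ unchanged. Each numerical correction is therefore a $3/4$-contraction in $z$.

Along an exact arc, $S=\sup_u|x(u)-y|$ satisfies
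$$
S\le|z_m-y|+H+S/4,\qquad |z_{m+1}-y|\le H+S/4 .
$$
Induction gives $|z_m-y|\le2H$ and $S\le4H$. Hence $|s_\theta(x(u),t_n)|\le CLH$, and differentiating (2) gives $|\dot x|\le CH$. Thus $(\dot\alpha,\dot\beta)$ is Lipschitz with $B\le C\tau_nLH$.

Apply (9) at each exact input $z_m$, and propagate these errors through the remaining numerical contractions. After summing the geometric series, the error in $z_{M+1}$ has $L^p$ norm at most $C\sqrt p\,\tau_nLHk^{-3/2}$.

*The transport.* Here $\lambda b\le3/2$, so the numerical map is $C$-Lipschitz by (10). The exact path from $z_{M+1}$ has norm at most $CH$, and Assumption 1 gives $B\le CL^2H$. By (4), $Bb^2\le CL\tau_{n-1}H$. Applying (9) once more and using $\tau_n\le2\tau_{n-1}$ completes the proof. ∎

**Lemma 2 (Accuracy and cost of one transition).** *Take $C_*=48eC'$, and let $\widehat P_n$ be the kernel defined by Steps 2–4. For every $y$,*
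$$
W_2(\widehat P_n(y,\cdot),P_n(y,\cdot))\le\sqrt{\tau_{n-1}}\,e^{-\Lambda},\qquad \mathrm{TV}(\widehat P_n(y,\cdot),P_n(y,\cdot))\le e^{-\Lambda}.
$$
*Given $(y,\mathbf G)$, the expected number of evaluations is at most $C(M+2)k$.*

*Proof.* Condition on $\mathbf G$, and write $a=F_n(y,\mathbf G)$ and $\tau=\tau_{n-1}$. Note that $\Lambda\ge1$.

The error bound for $A_{4^\ell k}$ decreases as $8^{-\ell}$, exactly as $w_\ell$ does. Conditioning on $\ell$ in (7) therefore gives
$$
\|V-a\|_p\le3C'\sqrt p\,L\tau Hk^{-3/2}.
$$
The expectation of (7) telescopes to $\lim_\ell\mathbb EA_{4^\ell k}=a$. The expected number of substeps per ODE is $k(1+5\sum_\ell w_\ell4^\ell)<10k$.

Let $D'=(V-V_0)/\sqrt\tau$, let $D$ be its projection onto the ball of radius $\rho$, and put $\Delta=\mathbb E[D\mid V_0]$. For $p=4\Lambda$, the choice of $k$ gives $\|D'\|_p\le\rho/e$. Hence
$$
\mathbb E|D'-D|^2\le\rho^{2-p}\,\mathbb E|D'|^p\le\rho^2e^{-4\Lambda}.
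$$
Since $\mathbb E[D'\mid V_0]=(a-V_0)/\sqrt\tau$, it follows that
$$
\|V_0+\sqrt\tau\Delta-a\|_2\le\sqrt\tau\,\rho\,e^{-2\Lambda}. \tag{11}
$$

Now also condition on $V_0$, and set $\psi(\xi)=\mathbb E_D\,\chi(\xi\cdot D)\in[-1,1]$. By the Poisson generating function, a proposal $\xi$ is accepted with probability $e^{\psi(\xi)-1}\ge e^{-2}$. Wald's identity gives the cost bound.

The accepted vector has law $\nu\propto e^\psi\mathcal N(0,I)$, whose density relative to $\mathcal N(0,I)$ is at most $e^2$. Almost everywhere,
$$
\nabla\log\frac{d\nu}{d\mathcal N(\Delta,I)}(\xi)=\nabla\psi(\xi)-\Delta=-\mathbb E_D\big[D\,\mathbf 1_{\{|\xi\cdot D|>1\}}\big].
$$
Jensen's inequality and the Gaussian tail bound show that the relative Fisher information is at most
$$
2e^2\rho^2e^{-1/(2\rho^2)}\le e^{-8\Lambda}.
$$
By (F3), $\nu$ is within $e^{-4\Lambda}$ of $\mathcal N(\Delta,I)$ in both distances.

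Two Gaussians with identity covariance differ, in either distance, by at most the distance between their means. Combine this with (11) and $e^{-4\Lambda}+\rho e^{-2\Lambda}\le e^{-\Lambda}$. Averaging over $V_0$ and $\mathbf G$, by convexity of $W_2^2$ and of TV, proves the lemma. ∎

## 5. Global Error Decomposition

Set $K:=\exp(\max(\mu,0)T+C_0qLT)$.

**Theorem 3 (Error decomposition without a discretization term).** *Under Assumptions 1–3, for $hL\le1/2$ and every $M\ge0$, the output of Algorithm 1 satisfies*
$$
W_2(\mathcal L(Y_0),p_0)\le e^{\mu T+C_0qLT}\varepsilon_{\rm init}+CK\sqrt T\,\varepsilon_{\rm score}+CKT\sqrt{Ld}\,(hL)^M. \tag{12}
$$
*Moreover, with $\tau_0\le h(hL)^{2M+2}$ as in (4),*
$$
\mathrm{TV}\big(\mathcal L(Y_0),\,p_0*\mathcal N(0,\tau_0I)\big)\le \mathrm{TV}(\pi_T,p_T)+C\varepsilon_{\rm score}+C\sqrt{Nd}\,(hL)^M. \tag{13}
$$

*Proof.* Condition on the times $t_n$, and put
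$$
\mathcal E^2:=\varepsilon_{\rm score}^2+\sum_{n=1}^Nh_n\varepsilon(t_n)^2 .
$$
Each $t_n$ is uniform in its cell, so $\mathbb E\,\mathcal E^2\le2\varepsilon_{\rm score}^2$.

*Wasserstein distance.* Let $a_n=W_2(\mathcal L(Y_n),r_n)$, with the law conditional on the times. Convolution does not increase $W_2$, so $W_2(r_nP_n,r_{n-1})\le e_n$. Theorem 1 and Lemma 2 give
$$
a_{n-1}\le\lambda_na_n+e_n+\sqrt{\tau_{n-1}}\,e^{-\Lambda},\qquad a_{N+1}\le\varepsilon_{\rm init}.
$$

For $i<j$, the sum $\sum_{n=i+1}^j\tau_n$ differs from $(t_j-t_i)/2$ by at most $h/2$. The two are equal for $(i,j)=(0,N+1)$. In addition, $\sum_nL^2\tau_n^2\le qLT$. Every product of consecutive $\lambda_n$ is therefore at most $2K$, and the full product is at most $e^{\mu T+C_0qLT}$.

By (8), (4), the Cauchy–Schwarz inequality and $q/\sqrt h\le\sqrt L$,
$$
\sum_n\big(e_n+\sqrt{\tau_{n-1}}\,e^{-\Lambda}\big)\le C\big(\sqrt T\,\mathcal E+T\sqrt{Ld}\,q^M\big).
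$$
Iterating the recursion yields
$$
\max_na_n\le CK\big(\varepsilon_{\rm init}+\sqrt T\,\mathcal E+T\sqrt{Ld}\,q^M\big). \tag{14}
$$
For $a_0$, the coefficient of $\varepsilon_{\rm init}$ is the full product. Add
$$
W_2(r_0,p_0)\le\sqrt{d\tau_0}\le T\sqrt{Ld}\,q^M .
$$
Averaging over the times, by convexity of $W_2^2$ and Minkowski's inequality, gives (12).

*Total variation.* For each $n$, take $Y\sim r_n$ and adjoin $X^*\sim p_{t_{n-1}}$, optimally coupled with $F_n(Y,\mathbf G)$. With an independent standard Gaussian $\xi$, define
$$
P_n^*(y,\cdot):=\mathcal L(X^*+\sqrt{\tau_{n-1}}\,\xi\mid Y=y).
$$
Then $r_nP_n^*=r_{n-1}$. Joint convexity of relative entropy gives
$$
\mathbb E\,\mathrm{KL}\big(P_n^*(Y,\cdot)\,\|\,P_n(Y,\cdot)\big)\le\frac{e_n^2}{2\tau_{n-1}} .
$$
By the chain rule, data processing, (8) and (4),
$$
\mathrm{KL}(r_0\,\|\,p_TP_{N+1}\cdots P_1)\le\sum_n\frac{e_n^2}{2\tau_{n-1}}\le C\big(\mathcal E^2+Nd\,q^{2M+2}\big).
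$$

Apply Pinsker's inequality. Replacing $p_T$ by $\pi_T$ adds at most $\mathrm{TV}(\pi_T,p_T)$. Replacing every $P_n$ by $\widehat P_n$ adds at most $(N+1)e^{-\Lambda}=q^{M+1}$. The law $r_0$ does not depend on the random times, so averaging proves (13). ∎

**Remark 1.** For the exact score and exact initialization, (12) tends to zero as $M\to\infty$ with $h$ fixed. The proof does not use the discretization, moment-stability or local-consistency hypotheses of [1], nor its one-sided condition on the exact drift.

## 6. Computational Cost and Its Optimality

### 6.1. Expected Cost

Let $m_2:=\sup_t\|X_t\|_2$, and put
$$
R:=\sqrt d+m_2+K\big(\varepsilon_{\rm init}+\sqrt T\varepsilon_{\rm score}+T\sqrt{Ld}\,q^M\big).
$$

**Proposition 1 (Expected number of evaluations).** *Under the hypotheses of Theorem 3, Algorithm 1 uses at most $CN\Lambda^2(LR^2)^{1/3}$ evaluations in expectation.*

*Proof.* By (14), $\mathbb E|Y_n|^2\le CR^2$. Hence $\mathbb EH^2\le C(M+1)R^2$ at every step. Since $L\sqrt{\tau_{n-1}}\le\sqrt L$ and $M+2\le C\Lambda$, Jensen's inequality gives
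$$
\mathbb Ek\le C\big(\Lambda^2L(M+1)R^2\big)^{1/3}\le C\Lambda(LR^2)^{1/3}.
$$
Now sum the cost bound of Lemma 2 over the $N+1$ steps. ∎

**Corollary 1 (High accuracy).** *Let Assumptions 1–3 hold, with $L$ enlarged if necessary so that $LT\ge1$. For $\varepsilon\in(0,1]$, one can choose $h$ and $M$ so that the last terms of (12) and (13) are at most $\varepsilon$ and the expected cost is at most*
$$
C\big(LT+\log(2Ld/\varepsilon)\big)^3(LR^2)^{1/3}.
$$
*For fixed $L,T$, with $m_2=O(\sqrt d)$ and bounded $\varepsilon_{\rm init},\varepsilon_{\rm score}$, this is $O(d^{1/3}\log^3(2d/\varepsilon))$.*

*Proof.* Take $N_0=\lceil2LT\rceil$, so that $q\in[1/3,1/2]$ and $K\le e^{CLT}$. Let $B=LT+\log(2Ld/\varepsilon)$ and $M=\lceil CB\rceil$, with $C$ sufficiently large. Both last terms are then at most $\varepsilon$, while $N$ and $\Lambda$ are $O(B)$. Apply Proposition 1. ∎

### 6.2. A Matching Lower Bound

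**Theorem 4 (Necessity of the exponent $1/3$).** *There are absolute constants $c,C'',d_0$ with the following property. Let $d\ge d_0$, $\eta\in(0,1]$ and $\sigma=C''/\eta$. Consider the instances of Assumptions 1–3 with Gaussian $p_0$ and*
$$
T=L=1,\qquad\pi_T=p_T=\mathcal N(0,\sigma^2I),\qquad m_2\le2\sigma\sqrt d,\qquad\varepsilon_{\rm score}\le\eta .
$$
*Suppose that an adaptive randomized algorithm accesses $f$ and $s_\theta$ only through evaluations. Suppose also that its output law is within $1/10$ of $p_0$, in $W_2$ or in total variation, on every such instance. Then its expected cost is at least $cd^{1/3}$ on one of them.*

For a sufficiently small absolute $\eta$, Corollary 1 attains this Wasserstein accuracy with $O(d^{1/3}\log^3d)$ expected evaluations.

*Proof.* Let $B$ be a large absolute constant. We choose $B$ first, and then $C''$ and $d_0$. Put $k=\lfloor(\sqrt d/B)^{2/3}\rfloor$ and $a=k^{-3/2}$, so that $B\le a\sqrt d\le3B$.

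*The instances.* Divide $[0,1]$ into $k$ equal cells. Let $\varphi_j$ be the tent function on the $j$th cell with slopes $\pm1$. Its integral is $1/(4k^2)$. For independent uniform signs $\omega_j$, set
$$
\varphi=\sum_j\omega_j\varphi_j,\qquad f(x,t)=\varphi(t)x,\qquad s_\theta(x,t)=-\frac x{w(t)},\qquad w(t)=\sigma^2-1+t .
$$
For $\sigma\ge2$, Assumption 1 holds with $L=1$.

Write $S=\sum_j\omega_j$, $\Theta(t)=\int_t^1\varphi$ and $\Theta_*=\sup_t|\Theta(t)|\le1/4$. The solution of $v'=2\varphi v+1$ with $v(1)=\sigma^2$ is
$$
v(t)=e^{-2\Theta(t)}\Big(\sigma^2-\int_t^1e^{2\Theta(u)}du\Big)\in[c\sigma^2,4\sigma^2].
$$
Choosing $p_0=\mathcal N(0,v(0)I)$ gives $p_t=\mathcal N(0,v(t)I)$. Direct calculation shows that
$$
\Big|\log\frac{v(t)}{w(t)}+2\Theta(t)\Big|\le\frac{C\Theta_*}{\sigma^2},\qquad \varepsilon(t)=\sqrt{\frac d{v(t)}}\,\Big|1-\frac{v(t)}{w(t)}\Big|\le\frac{C\sqrt d\,\Theta_*}\sigma. \tag{15}
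$$

Call $\omega$ *good* if $|S|\ge\sqrt k/20$ and $\Theta_*\le2a$. By the central limit theorem and Kolmogorov's maximal inequality, $\omega$ is good with probability at least $0.9$ for large $k$.

For good $\omega$, (15) gives $\varepsilon(t)\le CB/\sigma\le\eta$, so the instance belongs to the stated class. Since $2\Theta(0)=S/(2k^2)$, for large $C''$ we also have
$$
-\operatorname{sgn}(S)\log\frac{v(0)}{w(0)}\ge\frac a{80}\ge\frac B{80\sqrt d}. \tag{16}
$$

*A sample reveals the sign of $S$.* A standard Gaussian vector satisfies $\mathbb E(|\xi|-\sqrt d)^2\le2$, so $\big||\xi|-\sqrt d\big|\le7$ with probability at least $0.95$. For large $B$, (16) then shows that $X\sim p_0$ satisfies
$$
-\operatorname{sgn}(S)\big(|X|-\sqrt{d\,w(0)}\big)\ge1
$$
with probability at least $0.95$.

Under either accuracy guarantee, the output can be coupled to lie at distance less than one from $X$ with probability at least $0.9$. Comparing its norm with $\sqrt{d\,w(0)}$ thus recovers $\operatorname{sgn}(S)$ with probability at least $0.85$ for every good $\omega$.

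Suppose that the expected cost is at most $m/10$ on every good instance, where $m=\lfloor c'k\rfloor$. Stop the algorithm if it requests more than $m$ evaluations. By Markov's inequality, it still recovers the sign with overall probability at least $0.9\cdot0.75>2/3$.

*Few evaluations cannot reveal it.* Each evaluation discloses at most one $\omega_j$. Disclose further signs until exactly $m$ are known. Write $S=S_1+S_2$ for the disclosed and undisclosed parts. Then $\mathbb E|S_1|\le\sqrt m$. Given everything observed, $S_2$ is a sum of $k-m$ independent uniform signs, and its atoms have mass at most $C/\sqrt{k-m}$. Any guess therefore succeeds with probability at most
$$
\frac12+\mathbb P(|S_2|\le|S_1|)\le\frac12+\frac{C(1+\sqrt m)}{\sqrt{k-m}} .
$$
This is less than $2/3$ for small $c'$ and large $k$, a contradiction. The expected cost on some good instance thus exceeds $m/10\ge cd^{1/3}$. ∎

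## 7. Discussion and Scope

Theorem 3 concerns a modified sampler, and its setting differs from that of [1] in three further ways.

First, we evaluate $f$ and $s_\theta$ separately and require each to be Lipschitz. In [1] only their combination is assumed Lipschitz.

Second, we measure the score error under the forward marginals $p_t$. In [1] it is measured along the exact reverse process started from $\pi_T$. The two conventions agree when $\pi_T=p_T$.

Third, our stability exponent is $\mu_s+\mu_f$. It equals the one-sided constant of the reverse drift when $f(x,t)$ is a constant multiple of $x$. In general it can be chosen to exceed that constant by at most twice the Lipschitz constant of $f$. The additional factor $e^{C_0qLT}$ is bounded by an absolute constant when $h\le1/(L^2T)$.

The cost bound holds in expectation. The rare deep levels in (7) give the running time a polynomial tail, and we do not prove the same bound for a deterministic budget. Theorem 4 counts evaluations of $f$ and permits a small constant score error. It does not restrict samplers for an explicitly known linear drift, and it does not address the dependence on $L$ and $T$.

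## 8. Conclusions

For Lipschitz forward drift and learned score, and $hL\le1/2$, fixed point corrections can be arranged so that the only numerical term in the error bound is a multiple of $(hL)^M$. With fixed $L$ and $T$, second moments $O(d)$ and bounded errors, the expected cost is $d^{1/3}$ up to logarithms in dimension and accuracy. When both fields are accessed through evaluations, this power of $d$ cannot be lowered.
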